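\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[top=2cm,bottom=3cm,left=2cm,right=2cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\e}{{\rm e}}
\newcommand{\ii}{{\rm i}}
\newcommand{\dd}{{\rm d}}
\newcommand{\DD}{\mathbb D}
\newcommand{\TT}{\mathbb T}
\newcommand{\GLT}{\sim_{\rm GLT}}

\begin{document}

\title{A converse of the Fasino--Tilli theorem for tame Hankel sequences,\\ and Szeg\H{o}'s theorem for nontangential limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
By the Fasino--Tilli theorem, the Hankel matrices formed with the Fourier coefficients of an $L^1$ function are zero-distributed. Garoni and Serra-Capizzano recently derived this from the fact that block Jacobi preconditioning preserves the symbol of a generalized locally Toeplitz (GLT) sequence. We ask the converse question: when only the entries are given, which Hankel sequences are zero-distributed, and which Toeplitz sequences are GLT? We answer it for entries whose power series $h$ converge in the unit disk and satisfy $\sup_r\int\log^+((1-r)|h'(r\e^{\ii\theta})|)\,\dd\theta<\infty$ or, more generally, a condition that we call tameness. In this class, a Hankel sequence is zero-distributed if and only if $(1-r)h'(r\e^{\ii\theta})\to0$ in measure, and a Toeplitz sequence is GLT if and only if its trigonometric series is Abel summable in measure. It follows that the theorems of Szeg\H{o} and Fasino--Tilli hold for every trigonometric series whose Abel means converge in the disk and have finite nontangential limits almost everywhere, however fast they grow. If the integral above is allowed any unbounded rate of growth, both directions of both equivalences fail.
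\end{abstract}

\section{Introduction}

In what follows, $\{A_n\}_n$ denotes a sequence in which $A_n$ is a square matrix of size $n$. If $f\in L^1([-\pi,\pi])$ has Fourier coefficients $f_k$, then the singular values of the Toeplitz matrices $T_n(f)=[f_{i-j}]_{i,j=1}^n$ are asymptotically distributed as $|f|$, and the eigenvalues as $f$ when $f$ is real. This theorem goes back to Szeg\H{o} \cite{GrSz} and owes its $L^1$ form to Tyrtyshnikov and Zamarashkin \cite{TZ98} and Tilli \cite{Tilli}. It is a starting point of the theory of generalized locally Toeplitz (GLT) sequences \cite{Barbarino,book}. Beyond $L^1$, the results known to us concern Fourier coefficients of measures \cite{TZ02} and formal expansions of rational functions \cite{Trench}.

The Hankel counterpart is the theorem of Fasino and Tilli \cite{FT}: the matrices $[f_{i+j-1}]_{i,j=1}^n$ are zero-distributed, that is, all but $o(n)$ of their singular values tend to $0$. Garoni and Serra-Capizzano \cite{GS} proved that block Jacobi and block Gauss--Seidel preconditioners with a fixed number of blocks preserve the symbol of a GLT sequence. They deduced the Fasino--Tilli theorem and extended it to the flipped corners of GLT sequences, which they named generalized locally Hankel (GLH) sequences. Multilevel and overlapping versions of their preconditioning result are given in \cite{GRS}. For bounds on the numerical rank of positive semi-definite Hankel matrices, see \cite{BT,KMS}.

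All these results give sufficient conditions. Infinite Hankel matrices of finite rank, and those that are bounded, compact or in a Schatten class, have exact descriptions \cite{Peller}, but we know of none for zero distribution. The notion of GLH sequence does not supply one, since every zero-distributed sequence is GLH: flip it and place it in the corner of a zero matrix. We therefore ask:
\begin{quote}
\em Which sequences of Hankel matrices $[h_{i+j-1}]_{i,j=1}^n$ are GLH, and which sequences of Toeplitz matrices $[t_{i-j}]_{i,j=1}^n$ are GLT?
\end{quote}
We answer both questions when the power series of the entries are \emph{tame} (Definition~\ref{def:tame}). A function $h(z)=\sum h_kz^k$ holomorphic in the unit disk is tame if it has finite nontangential limits a.e., and also if
\begin{equation}\label{BN}
\sup_{0<r<1}\int_{-\pi}^{\pi}\log^+\bigl((1-r)|h'(r\e^{\ii\theta})|\bigr)\,\dd\theta<\infty.
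\end{equation}
Condition \eqref{BN} holds, for instance, if the Hankel matrices have Frobenius norm $O(\sqrt n)$. Our results are the following.
\begin{itemize}[nolistsep,leftmargin=*]
\item For tame $h$, the Hankel sequence is zero-distributed if and only if $(1-r)h'(r\e^{\ii\theta})\to0$ in measure (Theorem~\ref{thm:H}).
\item If $\sum_{k\ge0}t_kz^k$ and $\sum_{k\ge1}t_{-k}z^k$ are tame, the Toeplitz sequence is GLT if and only if $\sum t_kr^{|k|}\e^{\ii k\theta}$ converges in measure as $r\to1$, and the limit is the symbol (Theorem~\ref{thm:T}). In particular, the Szeg\H{o} and Fasino--Tilli theorems hold whenever this series converges in the disk and has finite nontangential limits a.e.\ (Corollary~\ref{cor:nt}).
\item Both equivalences fail in both directions if the integral in \eqref{BN} is allowed to tend to infinity, however slowly. Moreover, radial limits cannot replace nontangential limits (Theorem~\ref{thm:sharp}).
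\end{itemize}

The usual proofs of distribution theorems approximate in a Schatten norm. This is not available here, because the entries may grow faster than every power of $n$. We use instead a weak-type inequality between singular values and a nontangential maximal function (Theorem~\ref{thm:weak}). Its proof combines two classical devices: the sawtooth regions of Lusin and Privalov \cite[Chapter~XIV]{Zygmund}, and Blaschke products with zeros along a contour \cite[Chapter~VIII]{Garnett}. The comparison of triangular Toeplitz matrices with $\varepsilon$-circulants is an idea of Bini \cite{Bini}.

Section~\ref{sec:overview} recalls what we need about GLT sequences and introduces tame functions. Section~\ref{sec:tri} contains two estimates for triangular Toeplitz matrices. Sections~\ref{sec:H} and~\ref{sec:T} treat Hankel and Toeplitz sequences, respectively. Section~\ref{sec:ex} is devoted to examples and counterexamples, and Section~\ref{sec:conc} to open questions.

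\section{Overview of GLT sequences and tame functions}\label{sec:overview}

We denote by $\DD$ the open unit disk and by $\mu$ the Lebesgue measure on $\TT=\mathbb R/2\pi\mathbb Z$, normalized so that $\mu(\TT)=1$. The Euclidean norm and the spectral norm are both written $\|\cdot\|$. The letter $C$ stands for a positive absolute constant, which may change at each occurrence.

\bigskip
\noindent\textbf{Singular value distribution and zero-distributed sequences.}
Let $\kappa$ be measurable on $[0,1]\times[-\pi,\pi]$. We write $\{A_n\}_n\sim_\sigma\kappa$ if $\frac1n\sum_iF(\sigma_i(A_n))$ converges to the mean value of $F(|\kappa|)$ for every continuous $F$ with compact support. The relation $\{A_n\}_n\sim_\lambda\kappa$ is defined likewise, with the eigenvalues and $F(\kappa)$. For $A\in\mathbb C^{n\times n}$ and for $\varphi$ measurable on $\TT$, set
\[ \varrho(A)=\min_R\Bigl(\frac{{\rm rank}(R)}n+\|A-R\|\Bigr),\qquad \varrho(\varphi)=\inf_{\lambda>0}\bigl(\lambda+\mu\{|\varphi|>\lambda\}\bigr); \]
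see \cite{Barbarino,book}. Both quantities are subadditive, and $\varrho(XAY)\le\max(1,\|X\|\|Y\|)\varrho(A)$. We have $\varphi_n\to0$ in measure if and only if $\varrho(\varphi_n)\to0$, and $\{A_n\}_n\sim_\sigma0$ if and only if $\varrho(A_n)\to0$. If $\{A_n\}_n\sim_\sigma\varphi(\theta)$, then $\limsup_n\varrho(A_n)\le\varrho(\varphi)$.

\bigskip
\noindent\textbf{GLT sequences.}
The notation $\{A_n\}_n\GLT\kappa$ means that $\{A_n\}_n$ is a GLT sequence with symbol $\kappa(x,\theta)$. We need only the properties below. The first four can be found in \cite{book} and \cite[Section~2]{GS}, and the last follows from \cite[Theorem~4.1]{GS}.
\begin{enumerate}[nolistsep,leftmargin=40pt]
\item[\textbf{GLT1.}] If $\{A_n\}_n\GLT\kappa$, then $\{A_n\}_n\sim_\sigma\kappa$. If the $A_n$ are also Hermitian, then $\{A_n\}_n\sim_\lambda\kappa$.
\item[\textbf{GLT2.}] $\{T_n(f)\}_n\GLT f(\theta)$ for $f\in L^1$, and $\{{\rm diag}_j\,\alpha(j/n)\}_n\GLT\alpha(x)$ for continuous $\alpha$. The GLT sequences with symbol $0$ are the zero-distributed sequences.
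\item[\textbf{GLT3.}] Linear combinations and products of GLT sequences are GLT, and their symbols combine in the same way.
\item[\textbf{GLT4.}] If $f^{(m)}\in L^1$, $f^{(m)}\to f$ a.e., and $\lim_m\limsup_n\varrho(A_n-T_n(f^{(m)}))=0$, then $\{A_n\}_n\GLT f(\theta)$.
\item[\textbf{GLT5.}] If $\{A_n\}_n$ is GLT, the two off-diagonal $n\times n$ blocks of $A_{2n}$ form zero-distributed sequences.
\end{enumerate}
Given a partition $(n_1,\ldots,n_\nu)$ of $n$, the block Jacobi and block Gauss--Seidel preconditioners ${\rm blockdiag}(A)$ and ${\rm blocktril}(A)$ are the block diagonal and block lower triangular parts of $A$.

\bigskip
\noindent\textbf{Matrices generated by a power series.}
Let $h(z)=\sum_{k\ge0}h_kz^k$ be holomorphic in $\DD$, and put $h_k=0$ for $k<0$. We use the abbreviations
\[ \dot h(z)=zh'(z),\qquad h[\theta,y]=h(\e^{\ii\theta-y}). \]
Let $Z_n$ be the cyclic shift, $Z_ne_j=e_{j+1}$ with indices modulo $n$, and define
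\[ L_n(h)=[h_{i-j}]_{i,j=1}^n,\qquad H_n(h)=[h_{i+j-1}]_{i,j=1}^n,\qquad C_n(h)=h(\e^{-1/n}Z_n). \]
Thus $C_n(h)$ is the circulant matrix with eigenvalues $h[2\pi j/n,1/n]$. We have $L_n(gh)=L_n(g)L_n(h)$, and the bottom left $n\times n$ block of $L_{2n}(h)$ is $H_n(h)W_n$, where $W_n$ is the flip matrix. For $v,w\in\mathbb C^n$, let $p_v(z)=\sum_jv_jz^{j-1}$ and $q_w(z)=\sum_jw_jz^{n-j}$. Then
\begin{equation}\label{cauchy}
w^TL_n(h)v=\frac1{2\pi\ii}\oint h(z)\,p_v(z)\,q_w(z)\,\frac{\dd z}{z^n}
\end{equation}
along any curve in $\DD$ that winds once around $0$. We also recall a theorem of Schur \cite{Schur}: there exists $\chi\in H^\infty(\DD)$ with $\|\chi\|_\infty\le\|L_n(h)\|$ and $h-\chi=O(z^n)$.

\bigskip
\noindent\textbf{Tame functions.}
For $g$ holomorphic in $\DD$, we define truncated cones and maximal functions by
\[ \Gamma_n(\theta)=\{\e^{\ii t-y}:y\ge1/n,\ |t-\theta|\le y\},\qquad N_ng(\theta)=\sup_{z\in\Gamma_n(\theta)}|g(z)|,\qquad M_ng(\theta)=\sup_{z\in\Gamma_n(\theta)}|z^ng(z)|. \]
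Both functions are continuous in $\theta$, and $M_ng\le N_ng$.

\begin{definition}[\textbf{tame function}]\label{def:tame}
A function $h$ holomorphic in $\DD$ is tame if for every $\beta>0$ there exists $\lambda>0$ such that
\begin{equation}\label{tame}
\mu\{N_n\dot h>\lambda n\}\le\beta\qquad\mbox{for all }n.
\end{equation}
\end{definition}

\begin{lemma}\label{lem:tame}
A function $h$ holomorphic in $\DD$ is tame if it satisfies \eqref{BN}. It is also tame if, for almost every $\theta$, the function $(1-|z|)h'(z)$ is bounded on $\bigcup_n\Gamma_n(\theta)$.
\end{lemma}
\begin{proof}
Under \eqref{BN}, the functions $U_n(\theta)=\log^+(|\dot h[\theta,1/(2n)]|/n)$ are bounded in $L^1$. In the disk of radius $\e^{-1/(2n)}$, the subharmonic function $\log^+(|\dot h|/n)$ is majorized by the Poisson integral of $U_n$. Moreover, $\Gamma_n(\theta)$ lies in a nontangential region of that disk with fixed aperture. The weak-type $(1,1)$ inequality for the nontangential maximal function \cite[Chapter~I]{Garnett} gives $\mu\{N_n\dot h>\lambda n\}\le C\|U_n\|_1/\log\lambda$ for $\lambda>1$.

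In the second case, $1-|z|\ge1/(2n)$ on $\Gamma_n(\theta)$, so $\sup_nN_n\dot h/n$ is finite a.e.
\end{proof}

If $H_n(h)$ has Frobenius norm $O(\sqrt n)$, then $\sum_{n<k\le2n}|h_k|^2=O(1)$. Hence $(1-r)h'(r\e^{\ii\theta})$ is bounded in $L^2$, and \eqref{BN} holds.

\section{Singular values of triangular Toeplitz matrices}\label{sec:tri}

The two theorems of this section rely on the following Blaschke product. It is small enough to absorb the factor $z^{-n}$ in \eqref{cauchy} on a sawtooth contour.

\begin{lemma}\label{lem:B}
Let $E\subseteq\TT$ be closed and nonempty, let $n\ge1$, and set $\phi(\theta)={\rm dist}(\theta,E)$. There is a finite Blaschke product $B$ such that $\deg B\le Cn\mu(\TT\setminus E)$ and
\begin{equation}\label{Bsmall}
|B[\theta,y]|\le\e^{6-3ny}\qquad\mbox{whenever}\quad0\le y\le2\max(\phi(\theta),1/n).
\end{equation}
\end{lemma}
\begin{proof}
Let $K=45000n$ and $t_j=2\pi j/K$. For each $j$ modulo $K$ with $\phi(t_j)\ge\pi/K$, place a zero of $B$ at $a_j=\e^{\ii t_j-\phi(t_j)}$. The open arcs of radius $\pi/K$ around these $t_j$ are disjoint and do not meet $E$. Hence $\deg B\le K\mu(\TT\setminus E)$.

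If $y\le2/n$, then \eqref{Bsmall} is trivial. Otherwise $d=\phi(\theta)$ satisfies $1/n<d\le\pi$ and $y\le2d$. At least $dK/(4\pi)$ of the points $t_j$ satisfy $|t_j-\theta|\le d/2$. For each of them $d/2\le\phi(t_j)\le3d/2$, so $a_j$ is a zero of $B$. With $z=\e^{\ii\theta-y}$, we have $1-|a_j|^2\ge d/5$, $1-|z|^2\ge y/7$, and $|1-\bar a_jz|\le4d$. Therefore
\[ 1-\Bigl|\frac{z-a_j}{1-\bar a_jz}\Bigr|^2=\frac{(1-|a_j|^2)(1-|z|^2)}{|1-\bar a_jz|^2}\ge\frac y{560\,d}. \]
Multiplying these factors, we obtain $|B(z)|\le\e^{-Ky/(4480\pi)}\le\e^{-3ny}$.
\end{proof}

\begin{theorem}[\textbf{weak-type inequality}]\label{thm:weak}
Let $g$ be holomorphic in $\DD$, let $n\ge1$, and let $\lambda>0$. If $M_ng\le\lambda$ on a closed nonempty set $E$ and $B$ is as in Lemma~\ref{lem:B}, then
\begin{equation}\label{gB}
\|L_n(gB)\|\le C\lambda.
\end{equation}
Consequently,
\begin{equation}\label{weak}
\#\{i:\sigma_i(L_n(g))>C\lambda\}\le Cn\,\mu\{M_ng>\lambda\},\qquad\varrho(L_n(g))\le C\varrho(M_ng).
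\end{equation}
\end{theorem}
\begin{proof}
Let $\psi=\max(\phi,1/n)$. If $y\ge\psi(\theta)$, then $\e^{\ii\theta-y}$ belongs to a cone with vertex in $E$, so $|g[\theta,y]|\le\lambda\e^{ny}$. We apply \eqref{cauchy} to $gB$ along the curves
\[ z=\e^{\ii\theta-\psi(\theta)-s},\qquad0\le s\le1/n. \]
Since $\psi$ is $1$-Lipschitz, $|\dd z|\le\sqrt2\,\dd\theta$ on these curves. By \eqref{Bsmall}, we also have $|gBz^{-n}|\le\e^6\lambda\e^{-ny}$ on them, where $y=\psi(\theta)+s$. Averaging over $s$ and using the Cauchy--Schwarz inequality on each circle, we get
\[ |w^TL_n(gB)v|\le C\lambda n\int_0^\infty\e^{-ny}\int_\TT|p_v[\theta,y]\,q_w[\theta,y]|\,\dd\mu\,\dd y\le C\lambda\|v\|\|w\|. \]
This proves \eqref{gB}.

The matrix $I-L_n(B)L_n(B)^*$ is a compression of the orthogonal projection onto $H^2\ominus BH^2$, so its rank is at most $\deg B$. Hence $L_n(g)$ differs from $L_n(gB)L_n(B)^*$ by a matrix of rank at most $\deg B$. Since $\|L_n(B)\|\le1$, we obtain \eqref{weak} by taking $E=\{M_ng\le\lambda\}$. If this set is empty, the first inequality in \eqref{weak} is trivial.
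\end{proof}

In the next theorem, the hypothesis involves only the derivative of $h$. No bound on $h$ itself is required.

\begin{theorem}[\textbf{comparison with circulants}]\label{thm:circ}
Let $h$ be holomorphic in $\DD$. If $N_n\dot h/n\to0$ in measure, then $\{L_n(h)-C_n(h)\}_n\sim_\sigma0$.
\end{theorem}
\begin{proof}
Put $\varepsilon=1/\e$. Let $Y_n$ be the matrix of multiplication by $z$ modulo $z^n-\varepsilon$, acting on polynomials of degree less than $n$. The proof has three steps.

\medskip\noindent{\em Step 1. Reduction to $h(Y_n)$.}
Let $D={\rm diag}_j(\e^{-j/n})$ and $\tilde h(z)=h(\e^{-1/n}z)$. Then $Dh(Y_n)D^{-1}=C_n(h)$, $DL_n(h)D^{-1}=L_n(\tilde h)$, and $\|D\|\|D^{-1}\|\le\e$. From $h(z)-\tilde h(z)=\int_0^{1/n}\dot h(\e^{-s}z)\,\dd s$ we get $N_n(h-\tilde h)\le N_n\dot h/n$. Hence $\varrho(L_n(h)-L_n(\tilde h))\to0$ by \eqref{weak}. It therefore suffices to prove that $\varrho(h(Y_n)-L_n(h))\to0$.

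\medskip\noindent{\em Step 2. An integral formula.}
The vector $h(Y_n)v$ contains the coefficients of the remainder $R$ of $hp_v$ modulo $z^n-\varepsilon$. So $w^Th(Y_n)v$ is the coefficient of $z^{n-1}$ in $Rq_w$. As $\deg(Rq_w)\le2n-2$, this coefficient is the sum of the residues of $Rq_w/(z^n-\varepsilon)$, which are also those of $hp_vq_w/(z^n-\varepsilon)$. Subtracting \eqref{cauchy}, we find
\begin{equation}\label{diff}
w^T(h(Y_n)-L_n(h))v=\frac1{2\pi\ii}\oint_{|z|=\e^{-1/(2n)}}h\,\Phi\,\frac{\dd z}z,\qquad\Phi(z)=\frac{\varepsilon z^{1-n}p_v(z)q_w(z)}{z^n-\varepsilon}.
\end{equation}

Fix $0<\eta<1$. Let $E=\{N_{2n}\dot h\le\eta^2n\}$ and $\beta_n=\mu(\TT\setminus E)$. By hypothesis $\beta_n\to0$, and we may assume $E\ne\emptyset$. Let $\phi$ and $B$ be as in Lemma~\ref{lem:B}, and put $\psi=\max(\phi,1/(2n))$.

The roots of $z^n=\varepsilon$ are $z_j=\e^{\ii\theta_j-1/n}$, with $\theta_j=2\pi j/n$. Let $B_1$ be the Blaschke product whose zeros are the $z_j$ with $\phi(\theta_j)\ge1/(2n)$. Counting disjoint arcs as in Lemma~\ref{lem:B}, we see that $\deg B_1\le2\pi n\beta_n$.

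Let $V$ be the space of vectors $v$ such that the last $\ell=\lfloor\eta n\rfloor$ entries of $v$ vanish and $p_v=BB_1\tilde p$ with $\tilde p\in H^2$. Its codimension is at most $\eta n+Cn\beta_n$, and $\|\tilde p\|_{H^2}=\|v\|$.

For $v\in V$, the polynomial $p_v$ vanishes at every $z_j$ in the region $U=\{\e^{\ii\theta-y}:-\infty<y\le\psi(\theta)\}$. Thus $\Phi$ is holomorphic near $U$, and it vanishes at infinity. The function $G(z)=\int_0^\infty\Phi(\e^sz)\,\dd s$ is then holomorphic near $U$ and satisfies $zG'=-\Phi$. We move the contour in \eqref{diff} to $\partial U$ and integrate by parts. Since $|\dot h|\le\eta^2n$ on $\partial U$,
\begin{equation}\label{parts}
|w^T(h(Y_n)-L_n(h))v|=\Bigl|\frac1{2\pi\ii}\int_{\partial U}\dot h\,G\,\frac{\dd z}z\Bigr|\le\sqrt2\,\eta^2n\int_\TT\int_{-\infty}^{\psi(\theta)}|\Phi[\theta,y]|\,\dd y\,\dd\mu.
\end{equation}

\medskip\noindent{\em Step 3. Estimate of the double integral.}
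For $y\le0$ we have $|\Phi|\le|z|^{1-2n}|p_vq_w|$, and $\deg p_v+\deg q_w\le2n-2-\ell$. Hence $\int|\Phi[\theta,y]|\,\dd\mu\le\e^{-(\ell+1)|y|}\|v\|\|w\|$. This range contributes at most $\|v\|\|w\|/(\eta n)$.

For $0<y\le\psi(\theta)$, we claim that $|B_1(z)|\le C|z^n-\varepsilon|$. Choose $j$ so that $z=z_j\e^{\zeta/n}$ with $|{\rm Im}\,\zeta|\le\pi$. Then
\[ |z^n-\varepsilon|=\varepsilon|\e^\zeta-1|\ge\min(1,|\zeta|)/C, \]
which proves the claim when $|\zeta|\ge1/4$. If $|\zeta|<1/4$, then $y>3/(4n)$. Hence $\phi(\theta)>3/(4n)$ and $\phi(\theta_j)>1/(2n)$. So $z_j$ is a zero of $B_1$, and $|B_1(z)|\le|z-z_j|/(1-|z_j|)\le C|\zeta|$, as required.

By the claim and \eqref{Bsmall}, we have $|\Phi|\le C\e^{-2ny}|\tilde p\,q_w|$ in this range, which therefore contributes at most $C\|v\|\|w\|/n$.

It now follows from \eqref{parts} that $h(Y_n)-L_n(h)$ has norm at most $C\eta$ on $V$. Thus $\varrho(h(Y_n)-L_n(h))\le C\eta+C\beta_n$, and $\eta$ is arbitrary.
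\end{proof}

\section{GLH sequences and the converse of the Fasino--Tilli theorem}\label{sec:H}

\begin{theorem}[\textbf{converse of the Fasino--Tilli theorem}]\label{thm:H}
For a tame function $h$, the following conditions are equivalent.
\begin{enumerate}[nolistsep,label={\rm(\alph*)}]
\item $\{H_n(h)\}_n\sim_\sigma0$, that is, $\{H_n(h)\}_n$ is a GLH sequence.
\item $\{L_n(h)-{\rm blockdiag}(L_n(h))\}_n\sim_\sigma0$ for every sequence of partitions of fixed length.
\item $(1-r)h'(r\e^{\ii\theta})\to0$ in measure as $r\to1$.
\item $N_n\dot h/n\to0$ in measure.
\item $\{L_n(h)-C_n(h)\}_n\sim_\sigma0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Condition (c) says that $y\,\dot h[\cdot,y]\to0$ in measure as $y\to0$. Throughout the proof, $0<\beta<1$ is arbitrary and $\lambda=\lambda(\beta)$ is as in \eqref{tame}.

\medskip\noindent(a)$\implies$(b).
If the partition has length $\nu$, the difference in (b) is the sum of its first $\nu-1$ block columns. The part of each of them below the diagonal block is a submatrix of $H_n(h)$ with the columns reversed. So the difference has $\varrho$ at most $(\nu-1)\varrho(H_n(h))$.

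\medskip\noindent(b)$\implies$(c).
We first show that
\begin{equation}\label{Ldot}
\{L_n(\dot h)/n\}_n\sim_\sigma0.
\end{equation}
Take partitions into $\nu$ blocks of sizes $n_k\le2n/\nu$, and let $X={\rm diag}_j(j/n)$. The commutator of $X$ with $L_n(h)$ is $L_n(\dot h)/n$. Its commutator with ${\rm blockdiag}(L_n(h))$ is $\bigoplus_kL_{n_k}(\dot h)/n$. By (b), the two commutators differ by a zero-distributed sequence. By \eqref{weak} and \eqref{tame}, the matrix $L_{n_k}(\dot h)$ has at most $C\beta n_k$ singular values larger than $C\lambda n_k$. Hence
\[ \limsup_{n\to\infty}\varrho(L_n(\dot h)/n)\le C\beta+C\lambda/\nu. \]
Letting $\nu\to\infty$ and then $\beta\to0$, we obtain \eqref{Ldot}.

Now fix $A\ge1$. For $0<y\le1$ let $n=\lceil A/y\rceil$, so that $A\le ny\le2A$. Let $E=\{N_n\dot h\le\lambda n\}$, let $\phi$ and $B$ be as in Lemma~\ref{lem:B}, and put $F=\dot hB/n=\sum_kF_kz^k$.

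As $y\to0$, we have $\varrho(L_n(F))\to0$ by \eqref{Ldot}, while $\|L_n(F)\|\le C\lambda$ by \eqref{gB}. So the squared Frobenius norm of $L_n(F)$ is $o(n)$, which gives $\sum_{k\le n/2}|F_k|^2=o(1)$. By Schur's theorem, there is $\chi$ with $\|\chi\|_\infty\le C\lambda$ and $F-\chi=O(z^n)$. Parseval's identity yields
\begin{equation}\label{chi}
\int_\TT|\chi[\theta,y]|^2\,\dd\mu\le o(1)+C\lambda^2\e^{-A}.
\end{equation}

The function $B(F-\chi)z^{-n}$ is holomorphic in $\DD$. On the curve $\theta\mapsto\e^{\ii\theta-\max(\phi(\theta),1/n)}$ we have $|F|\le\lambda$ and $|Bz^{-n}|\le\e^6$. By the maximum principle, this function is bounded by $C\lambda$ inside the curve. For $\theta\in E$, we infer that at the point $\e^{\ii\theta-y}$
\begin{equation}\label{maxp}
\frac{|\dot h|}n=\frac{|F|}{|B|}\le\frac{|\chi|}{|B|}+\frac{C\lambda\e^{-A}}{|B|^2}.
\end{equation}

By Jensen's formula, $\int\log(1/|B[\theta,y]|)\,\dd\mu\le y\deg B\le C\beta A$. So $|B[\theta,y]|\ge\e^{-A/8}$ outside a set of measure $C\beta$. By \eqref{chi}, $|\chi[\theta,y]|\le\lambda\e^{-A/4}$ outside a set of measure $o(1)+C\e^{-A/2}$. Inserting these bounds in \eqref{maxp}, we arrive at
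\[ \limsup_{y\to0}\varrho(y\,\dot h[\cdot,y])\le C\bigl(\beta+\e^{-A/2}+\lambda A\e^{-A/8}\bigr). \]
Letting $A\to\infty$ and then $\beta\to0$, we obtain (c).

\medskip\noindent(c)$\implies$(d).
Fix an integer $A\ge2$ and let $n\ge A$. The points of $\Gamma_n(\theta)$ with $y\ge A/n$ belong to $\Gamma_{\lceil n/A\rceil}(\theta)$. At these points $|\dot h|/n\le2\lambda/A$, unless $\theta$ lies in a set of measure at most $\beta$.

Let $Q$ be the rest of $\Gamma_n(\theta)$, described in the coordinates $(t,y)$. The disk of radius $1/(2n)$ around any point of $Q$ is contained in
\[ Q^+=\{(t,y):1/(2n)\le y\le2A/n,\ |t-\theta|\le2A/n\}. \]
This rectangle is covered by the cones $\Gamma_{2n}(\theta+l/(2n))$ with $|l|\le4A$. By tameness, there is $\lambda'=\lambda'(A,\beta)$ such that $|\dot h|\le\lambda'n$ on $Q^+$, unless $\theta$ lies in a second set of measure at most $\beta$. Outside this set, the mean value property gives
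\[ \sup_Q\frac{|\dot h|}n\le Cn^2\iint_{Q^+}\min\bigl(2y|\dot h[t,y]|,\lambda'\bigr)\,\dd t\,\dd y. \]
By (c), the integral of the right-hand side over $\theta\in\TT$ tends to $0$. Hence $\limsup_n\varrho(N_n\dot h/n)\le2\beta+2\lambda/A$. We let $A\to\infty$ and then $\beta\to0$.

\medskip\noindent(d)$\implies$(e).
This is Theorem~\ref{thm:circ}.

\medskip\noindent(e)$\implies$(a).
The two off-diagonal $n\times n$ blocks of a circulant of size $2n$ are equal. Those of $L_{2n}(h)$ are $H_n(h)W_n$ and $O$. So $H_n(h)W_n$ is the difference of two blocks of $L_{2n}(h)-C_{2n}(h)$.
\end{proof}

\begin{remark}
After a permutation, a Hankel matrix with $s\times t$ blocks is an $s\times t$ array of scalar Hankel matrices. The block sequence is zero-distributed exactly when all the scalar sequences are. Hence the equivalence of (a) and (c) also holds for matrix-valued $h$ with tame components.
\end{remark}

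\section{Toeplitz sequences that are GLT}\label{sec:T}

In this section, $t_k$, $k\in\mathbb Z$, are complex numbers such that $a(z)=\sum_{k\ge0}t_kz^k$ and $b(z)=\sum_{k\ge1}t_{-k}z^k$ converge in $\DD$. We set
\[ T_n=[t_{i-j}]_{i,j=1}^n=L_n(a)+L_n(b)^T,\qquad u(r\e^{\ii\theta})=\sum_{k\in\mathbb Z}t_kr^{|k|}\e^{\ii k\theta}=a(r\e^{\ii\theta})+b(r\e^{-\ii\theta}). \]
The function $u[\theta,y]$ is harmonic in $(\theta,y)$, and its gradient in these variables satisfies
\begin{equation}\label{grad}
|\nabla u[\theta,y]|^2=2|\dot a[\theta,y]|^2+2|\dot b[-\theta,y]|^2.
\end{equation}
We first identify the circulant GLT sequences.

\begin{lemma}\label{lem:circ}
Let $S_n$ be a circulant matrix, and let $s_n$ be the step function whose value on $[2\pi j/n,2\pi(j+1)/n)$ is the eigenvalue of $S_n$ associated with the eigenvalue $\e^{2\pi\ii j/n}$ of $Z_n$. Then $\{S_n\}_n$ is GLT if and only if $s_n$ converges in measure to some measurable $f:\TT\to\mathbb C$. In this case the symbol is $f(\theta)$.
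\end{lemma}
\begin{proof}
Given a measurable $f$, choose trigonometric polynomials $f^{(m)}\to f$ a.e. Up to a correction of bounded rank, $T_n(f^{(m)})$ is the circulant with eigenvalues $f^{(m)}(2\pi j/n)$. Therefore
\[ \varrho(S_n-T_n(f^{(m)}))=\varrho(s_n-f^{(m)})+o(1)\qquad(n\to\infty). \]
If $s_n\to f$ in measure, then $\{S_n\}_n\GLT f(\theta)$ by \textbf{GLT4}. Conversely, if $\{S_n\}_n\GLT f(\theta)$, then \textbf{GLT1}--\textbf{GLT3} give $\limsup_n\varrho(s_n-f^{(m)})\le\varrho(f-f^{(m)})$, and so $s_n\to f$ in measure.

It remains to show that the symbol $\kappa$ of a circulant GLT sequence does not depend on $x$. Extend $\kappa$ periodically in $x$, and choose trigonometric polynomials $\kappa_m=\sum c_{jk}\e^{2\pi\ii jx}\e^{\ii k\theta}$ converging to $\kappa$ a.e. Let $\Omega_n={\rm diag}_j(\e^{2\pi\ii j/n})$ and $A_{n,m}=\sum c_{jk}\Omega_n^jZ_n^k$. Then $\{A_{n,m}\}_n\GLT\kappa_m$.

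Fix $\tau\in[0,1]$ and let $l=\lfloor\tau n\rfloor$. Since $Z_n^l\Omega_nZ_n^{-l}=\e^{-2\pi\ii l/n}\Omega_n$, we have $\{Z_n^lA_{n,m}Z_n^{-l}\}_n\GLT\kappa_m(x-\tau,\theta)$. As $Z_n$ is unitary and commutes with $S_n$, it follows from \textbf{GLT1} that $|\kappa-\kappa_m|$ and $|\kappa-\kappa_m(\cdot-\tau,\cdot)|$ have the same distribution. Letting $m\to\infty$, we get $\kappa=\kappa(\cdot-\tau,\cdot)$ a.e. Since $\tau$ is arbitrary, Fubini's theorem completes the proof.
\end{proof}

\begin{theorem}[\textbf{tame Toeplitz sequences}]\label{thm:T}
Suppose that $a$ and $b$ are tame.
\begin{enumerate}[nolistsep,label={\rm(\roman*)}]
\item We have $\{T_n-{\rm blockdiag}(T_n)\}_n\sim_\sigma0$ for all sequences of partitions of fixed length if and only if both $a$ and $b$ satisfy condition {\rm(c)} of Theorem~\ref{thm:H}. The same holds with ${\rm blocktril}$ in place of ${\rm blockdiag}$ if and only if $b$ satisfies {\rm(c)}.
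\item The sequence $\{T_n\}_n$ is GLT if and only if $u(r\e^{\ii\theta})$ converges in measure, as $r\to1$, to some measurable $f:\TT\to\mathbb C$. In this case $\{T_n\}_n\GLT f(\theta)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Sufficiency follows from Theorem~\ref{thm:H}(b). For necessity, split $T_{2n}$ into equal halves. Its off-diagonal blocks are $H_n(a)W_n$ and $(H_n(b)W_n)^T$, and we apply the implication (a)$\implies$(c).

(ii) We first show that each of the two conditions forces $a$ and $b$ to satisfy (a)--(e). If $\{T_n\}_n$ is GLT, they satisfy (a) by \textbf{GLT5}. Suppose instead that $u(r\e^{\ii\theta})\to f$ in measure. On the disk $\Delta=\{(s,\sigma):s^2+(\sigma-1)^2\le1/4\}$, consider the harmonic functions
\[ U_{\theta,y}(s,\sigma)=u[\theta+sy,\sigma y]-u[\theta,y]. \]
Translation is continuous in measure. So, for each $(s,\sigma)$, we have $U_{\theta,y}(s,\sigma)\to0$ in measure with respect to $\theta$ as $y\to0$.

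The points $\e^{\ii(\theta+sy)-\sigma y}$ lie in $\Gamma_n(\theta)$ for $n=\lceil2/y\rceil$. By \eqref{grad} and tameness, for every $\beta>0$ there is $\lambda'$ such that $|U_{\theta,y}|\le\lambda'$ on $\Delta$ for all $y\le1$, unless $\theta$ lies in a set, depending on $y$, of measure at most $\beta$. Outside this set, the interior gradient estimate gives
\[ y|\nabla u[\theta,y]|\le C\iint_\Delta\min(|U_{\theta,y}|,\lambda')\,\dd s\,\dd\sigma. \]
The right-hand side tends to $0$ in $L^1(\TT)$ by bounded convergence. In view of \eqref{grad}, both $a$ and $b$ satisfy (c).

We may thus assume (a)--(e) for $a$ and $b$. By (e), $T_n$ differs by a zero-distributed sequence from the circulant $S_n=C_n(a)+C_n(b)^T$, whose eigenvalues are $u[2\pi j/n,1/n]$. Let $s_n$ be the corresponding step function.

For $0<y\le1$, put $n=\lfloor1/y\rfloor$. If $2\pi j/n\le\theta<2\pi(j+1)/n$, the segment from $(\theta,y)$ to $(2\pi j/n,1/n)$ has length at most $C/n$. It is covered by the cones $\Gamma_{2n}(\theta+l/(2n))$ with $|l|\le13$. By (d) and \eqref{grad}, we deduce that $u[\cdot,y]-s_n\to0$ in measure as $y\to0$. The assertion now follows from Lemma~\ref{lem:circ}.
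\end{proof}

\begin{corollary}[\textbf{Szeg\H{o} and Fasino--Tilli theorems for nontangential limits}]\label{cor:nt}
Suppose that $a$ and $b$ converge in $\DD$ and that $u$ has a finite nontangential limit $f(\theta)$ at almost every point $\e^{\ii\theta}$. Then
\[ \{T_n\}_n\GLT f(\theta),\qquad\{T_n\}_n\sim_\sigma f,\qquad\{[t_{i+j-1}]_{i,j=1}^n\}_n\sim_\sigma0. \]
If $t_{-k}=\overline{t_k}$ for all $k$, then also $\{T_n\}_n\sim_\lambda f$.
\end{corollary}
\begin{proof}
Where the limit exists, $u$ is bounded in every nontangential region. The interior gradient estimate then shows that $y|\nabla u|$ is bounded on $\bigcup_n\Gamma_n(\theta)$. By \eqref{grad} and Lemma~\ref{lem:tame}, $a$ and $b$ are tame. We conclude by Theorem~\ref{thm:T}, \textbf{GLT1} and \textbf{GLT5}.
\end{proof}

\section{Examples and counterexamples}\label{sec:ex}

\begin{example}[\textbf{differentiated Fourier series}]
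Let $F\in L^1(\TT)$ be differentiable a.e., and let $t_k=\ii kF_k$. By Fatou's theorem \cite[Chapter~III, \S7]{Zygmund}, $u$ has the nontangential limit $F'(\theta)$ wherever this derivative exists. Hence $\{T_n\}_n\GLT F'(\theta)$, even if $F'$ is nowhere locally integrable. When $F$ has bounded variation, we recover, up to an additive constant, the case of measures studied in \cite{TZ02}.

By Lusin's theorem on primitives \cite[Chapter~VII, \S2]{Saks}, every finite measurable function equals a.e.\ the derivative of a continuous function. So every measurable $f:\TT\to\mathbb C$ is the GLT symbol of the finite sections of one infinite Toeplitz matrix.
\end{example}

\begin{example}[\textbf{block Jacobi without a symbol}]
Let $h(z)=\sum_{k\ge1}k^{-1/2}z^{2^k}$. Then $(1-|z|)h'(z)\to0$ uniformly as $|z|\to1$, so $h$ is tame and satisfies (a)--(e). However, the $L^2$ norm of $h(r\e^{\ii\theta})$ tends to infinity, and by lacunarity it is comparable to the $L^4$ norm. By the Paley--Zygmund inequality, $h(r\e^{\ii\theta})$ does not converge in measure. Thus $\{L_n(h)\}_n$ differs from its block Jacobi preconditioners by zero-distributed sequences, although it is not GLT.
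\end{example}

The weight $z^n$ in the definition of $M_n$ is what makes the next example work.

\begin{example}[\textbf{partition numbers}]\label{ex:part}
Let ${\rm p}(k)$ be the number of partitions of $k$, which grows like $\exp(\pi\sqrt{2k/3}\,(1+o(1)))$. We show that, for every $\beta>0$, all but $\beta n$ singular values of $[{\rm p}(i+j-1)]_{i,j=1}^n$ are at most $K_\beta n^{-1/4}$, where $K_\beta$ depends only on $\beta$. In particular, this Hankel sequence is zero-distributed.

Let $h(z)=\sum{\rm p}(k)z^k$ and $\tau=(t+\ii y)/(2\pi)$. Then $|h[t,y]|\le1/|\eta(\tau)|$, where $\eta$ is Dedekind's function, and $({\rm Im}\,\tau)^{1/4}|\eta(\tau)|$ is invariant under the modular group \cite[Chapter~3]{Apostol}. Moving $\tau$ to the fundamental domain, we find
\[ |h[t,y]|\le Cy^{1/4}\e^{Y/2},\qquad Y=\max_{\gcd(c,d)=1}\frac{{\rm Im}\,\tau}{|c\tau+d|^2}. \]
Fix $A\ge1$ and let $y\ge1/n$. If $Y\le\max(A,ny)$, then $\e^{-ny}|h[t,y]|\le C\e^{A/2}n^{-1/4}$.

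Otherwise, a maximizing pair satisfies $|c\tau+d|^2<1/(2\pi n)$, so we may take $c\ge1$. From $c\,{\rm Im}\,\tau\le|c\tau+d|$ we get $c\le3\sqrt n$ and $|c\tau+d|\le\min(n^{-1/2},(Ac)^{-1})$. As in the circle method, we sum over the fractions $d/c$ modulo $1$. The vertices of the cones containing such points form a set of measure at most
\[ C\sum_{c\le3\sqrt n}\min\bigl(n^{-1/2},(Ac)^{-1}\bigr)\le CA^{-1/2}. \]
Outside this set, $M_nh\le C\e^{A/2}n^{-1/4}$. The assertion follows by applying \eqref{weak} to $L_{2n}(h)$.
\end{example}

We finally show that \eqref{BN} cannot be relaxed to any unbounded rate. The first construction is in the spirit of the slowly growing functions with prescribed radial limits of Kahane and Katznelson \cite{KK}.

\begin{theorem}[\textbf{sharpness}]\label{thm:sharp}
Let $\omega:[0,1)\to[1,\infty)$ be increasing and unbounded. Each of the following situations occurs for some $h$ holomorphic in $\DD$ with $|h(z)|+(1-|z|)|h'(z)|\le\omega(|z|)$.
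\begin{enumerate}[nolistsep,label={\rm(\roman*)}]
\item For almost every $\theta$, $h(r\e^{\ii\theta})$ has a finite limit and $(1-r)h'(r\e^{\ii\theta})\to0$ as $r\to1$. Yet $\{H_n(h)\}_n$ is not zero-distributed and $\{L_n(h)\}_n$ is not GLT.
\item $\{L_n(h)\}_n$ is GLT and $\{H_n(h)\}_n$ is zero-distributed. Yet neither $h(r\e^{\ii\theta})$ nor $(1-r)h'(r\e^{\ii\theta})$ converges in measure.
\end{enumerate}
\end{theorem}
\begin{proof}
In both cases $h(z)=\sum_{j\ge1}F_j(z^{m_j})$, where $F_j$ is holomorphic near $\overline\DD$ and $F_j(0)=0$. For $m\ge4$,
\[ |F_j(z^m)|+(1-|z|)\Bigl|\frac{\dd}{\dd z}F_j(z^m)\Bigr|\le3\,|z|^{m/2}\max_{\overline\DD}|F_j'|. \]
Once $F_j$ is chosen, we take $m_j$ so large that the right-hand side is at most $2^{-j}\omega(|z|)$ on $\DD$, and at most $2^{-j}$ on any compact subset prescribed in advance. This ensures the growth bound.

\medskip\noindent{\em Case \rm(i).}
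Let $\alpha=2^{-j}$ and $S=\{0\}\cup\{0<|w|\le1:|\arg w|\ge\alpha\}$. For $0<\delta<1/\e$, the function $R(w)=\delta w/(\delta-w)=w+O(w^2)$ satisfies
\[ |R(w)|+|w|\log(1/|w|)\,|R'(w)|\le C\alpha^{-2}\delta\log(1/\delta)\qquad(w\in S), \]
because $|\delta-w|\ge\alpha\max(\delta,|w|)/C$ on $S$. Take $\delta$ small and apply Runge's theorem in a neighborhood of $S$. After a small linear correction, we obtain a polynomial $F_j(w)=w+O(w^2)$ with
\[ |F_j(w)|+|w|\log(1/|w|)\,|F_j'(w)|\le2^{-j}\qquad(w\in S). \]

By the Borel--Cantelli lemma, for almost every $\theta$ we have $|\arg\e^{\ii m_j\theta}|\ge2^{-j}$ for all large $j$. The series for $h$ and for $\log(1/|z|)\,\dot h(z)$ then converge uniformly on the radius ending at $\e^{\ii\theta}$. This gives the two radial limits.

We also require $m_j$ to be at least $j$ times the degree of $\sum_{l<j}F_l(z^{m_l})$. Then $H_{m_j}(h)$ equals $W_{m_j}$ plus a matrix of rank at most $m_j/j$. So $\{H_n(h)\}_n$ is not zero-distributed, and $\{L_n(h)\}_n$ is not GLT by \textbf{GLT5}.

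\medskip\noindent{\em Case \rm(ii).}
Let $J\ge8$ be an integer, $\delta=1/J$, $r_\delta=(1-\delta)/(1-\delta^3)$, and $K>0$. We construct $F$, holomorphic near $\overline\DD$ with $F(0)=0$, such that
\begin{equation}\label{block}
\sup_k\varrho(L_k(F))\le C\delta,\qquad\varrho(F(\e^{\ii\theta}))\le C\delta,\qquad\mu\bigl\{\min(|F|,|F'|)(r_\delta\e^{\ii\theta})\ge K\bigr\}\ge\frac1{2\pi}.
\end{equation}
For $l=1,\ldots,J$, put $\zeta=(1-\delta^3)\e^{-2\pi\ii l/J}w$ and
\[ g_l(w)=\exp\Bigl(\Lambda_l\Bigl(\delta\frac{1+\zeta}{1-\zeta}-1\Bigr)\Bigr),\qquad\mbox{so that}\qquad|g_l|=\e^{\Lambda_l(\Pi_l-1)},\quad\Pi_l=\delta\frac{1-|\zeta|^2}{|1-\zeta|^2}. \]
The parameters $\Lambda_l$ will be large, with $\e^{-\Lambda_l/2}\le\delta^2$. We use four elementary properties of $\Pi_l$ on $\overline\DD$.
\begin{enumerate}[nolistsep,label={\rm(\arabic*)}]
\item $\Pi_l\le1/2$ outside the disk of radius $5\delta$ around $\e^{2\pi\ii l/J}$. By \eqref{weak}, $\varrho(L_k(g_l))\le C\delta$ for all $k$.
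\item On the unit circle, $\Pi_l\le1/2$ outside an arc of length $C\delta^2$. By \textbf{GLT1}--\textbf{GLT2}, there is $k_l$, depending on $\Lambda_l$, such that $\varrho(L_k(g_l))\le C\delta^2$ for $k\ge k_l$.
\item $\Pi_l\le1/2$ for $|w|\le1/2$. So $\|L_k(g_l)\|\to0$ as $\Lambda_l\to\infty$, for each fixed $k$.
\item $\Pi_l\ge3/2$ on the arc $I_l=\{r_\delta\e^{\ii\theta}:|\theta-2\pi l/J|\le\delta/2\}$, and $\Pi_l\le1/2$ on the other arcs $I_{l'}$.
\end{enumerate}
Set $k_0=1$. Choose $\Lambda_1,k_1,\Lambda_2,k_2,\ldots$ in this order, with $k_l$ increasing, so that $\|L_k(g_l)\|\le\delta^2$ for $k\le k_{l-1}$. For each $k$, the bound $\varrho(L_k(g_l))\le C\delta^2$ then holds for all $l$ with at most one exception, to which (1) applies. Hence $F=\sum_l(g_l-g_l(0))$ has the first property in \eqref{block}. The second follows from (2). The third follows from (4) if all the $\Lambda_l$ are large enough.

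Let $F_j$ be this function for $\delta=2^{-j-2}$ and $K=K_j$. Grouping indices modulo $m_j$ turns $L_n(F_j(z^{m_j}))$ into a direct sum of matrices $L_k(F_j)$. So its $\varrho$ is at most $C2^{-j}$ for all $n$. Also, $\sum_jF_j(\e^{\ii m_j\theta})$ converges a.e.\ by the second property in \eqref{block}. Therefore $\{L_n(h)\}_n$ is GLT by \textbf{GLT4}, and $\{H_n(h)\}_n\sim_\sigma0$ by \textbf{GLT5}.

Finally, consider the circle $|z|^{m_j}=r_\delta$, with $\delta=2^{-j-2}$. We choose $K_j$ large compared with $1/(1-r_\delta)$ and with the earlier terms of the series and their derivatives. We choose the later $m_l$ so large that the later terms contribute at most $1$ on this circle. Then $|h|\ge j$ and $(1-|z|)|h'|\ge j$ on a part of the circle of measure at least $1/(2\pi)$. This excludes convergence in measure.
\end{proof}

\section{Conclusions and perspectives}\label{sec:conc}

For tame entries, we have obtained necessary and sufficient conditions for a Hankel sequence to be GLH (Theorem~\ref{thm:H}) and for a Toeplitz sequence to be GLT (Theorem~\ref{thm:T}). The conditions involve only the behavior in measure of a power series near the unit circle. By Theorem~\ref{thm:sharp}, they are neither necessary nor sufficient under any growth assumption that lets the integral in \eqref{BN} tend to infinity. We leave the following questions open.
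\begin{itemize}[nolistsep,leftmargin=*]
\item Is there a multilevel version of Corollary~\ref{cor:nt}, in terms of nontangential limits in the polydisk? Lemma~\ref{lem:B} uses Blaschke products and does not extend directly.
\item Does Theorem~\ref{thm:H} remain true when $N_n$ is replaced by the smaller function $M_n$ in the definition of tameness and in condition (d)?
\item Example~\ref{ex:part} shows that a zero-distributed Hankel sequence with integer entries need not have bounded rank. If the entries take only finitely many values, does zero distribution force them to be eventually periodic?
\end{itemize}

\end{document}
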